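# THE POWER OF DEVICES IN LEARNING SUBSEQ(A)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenner, Gasarch, and Postow studied learners that read an arbitrary language $A$ and converge to a DFA for its subsequence closure SUBSEQ($A$). We ask which property of a type of device determines how much can be learned when such devices replace DFAs. For behaviorally correct learning, and for every type with mild closure properties, the answer is a single enumeration degree. It is the degree of the non-membership problem if the number of anomalies is bounded, and of the emptiness problem if that number need only be finite. This determines all inclusions among the resulting criteria, teams included. For example, c.e. indices are worth exactly the oracle $\emptyset'$, and co-c.e. indices with finitely many anomalies are worth exactly $\emptyset''$. The latter settles a question of Fenner, Gasarch, and Postow.

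## §1. Introduction

We start from a consequence of Higman's lemma. Throughout, $\Sigma$ is a finite alphabet containing 0 and 1.

**Definition 1.1.** For $x,y\in\Sigma^*$, write $x\preceq y$ if $x$ can be obtained by deleting letters from $y$. For $A\subseteq\Sigma^*$, let $\mathrm{SUBSEQ}(A)=\{x:(\exists y\in A)[x\preceq y]\}$.

**Theorem 1.2** (Higman [9]). *$\mathrm{SUBSEQ}(A)$ is regular for every $A\subseteq\Sigma^*$.*

Fenner, Gasarch, and Postow [6] considered the problem of finding a DFA for SUBSEQ($A$) in the limit while reading $A$. They found that the choice of DFAs often makes no difference: a learner gains nothing by conjecturing polynomial-time machines, or even co-c.e. indices. They also found an exception, since c.e. indices do help.

What is it about a type of device that helps, and how much does it help? Expressive power cannot be the answer, because every target is regular. We show that, for learners whose conjectures need only be eventually correct, the answer is given exactly by two classical decision problems for the devices.

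## §2. Learning with other devices

A *learner* is a Turing machine that reads the characteristic sequence of a language $A$, in length-lexicographic order, and outputs conjectures $e_0,e_1,\dots$. For $a\in\mathbb N$, we write $L=^aL'$ if $|L\triangle L'|\le a$. We write $L=^*L'$ if $L\triangle L'$ is finite.

**Definition 2.1.** A *device system* is any sequence $H=(H_e)_{e\in\mathbb N}$ of languages. Let $a\in\mathbb N\cup\{*\}$.

1. A learner *$\mathrm{BC}^a(H)$-learns* SUBSEQ($A$) if, when reading $A$, it outputs infinitely many conjectures and $H_{e_n}=^a\mathrm{SUBSEQ}(A)$ for almost all $n$.
2. It *$\mathrm{EX}^a(H)$-learns* SUBSEQ($A$) if, in addition, $\lim_n e_n$ exists.
3. A class $\mathcal A$ of languages is in $\text{SUBSEQ-BC}^a(H)$ if one learner $\mathrm{BC}^a(H)$-learns SUBSEQ($A$) for all $A\in\mathcal A$. We define $\text{SUBSEQ-EX}^a(H)$ likewise.

The criterion SUBSEQ-EX of [6] is $\text{SUBSEQ-EX}^0(H)$ for the system $H$ of minimal DFAs. We write SUBSEQ-EX$[Z]$ when the learner has oracle $Z$. A prefix $[p,q]$, with $1\le p\le q$, means that there are $q$ learners and that at least $p$ of them succeed on each language of the class.

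**Definition 2.2.** Let
$$\mathrm{OUT}(H)=\{(e,x):x\notin H_e\},\qquad \mathrm{EMPTY}(H)=\{e:H_e=\emptyset\}.$$
Put $\delta_a(H)=\mathrm{OUT}(H)$ for $a\in\mathbb N$, and put $\delta_*(H)=\mathrm{EMPTY}(H)$.

The closest earlier results are in [6]. There, $\mathrm{BC}^0$-learning of co-c.e. indices and $\mathrm{BC}^*$-learning of DFAs are both shown to equal SUBSEQ-EX (Propositions 5.9 and 5.19), and c.e. indices are shown to be stronger (Corollary 5.11). Section 7 of [6] asks whether $\mathrm{BC}^*$-learning of co-c.e. indices also equals SUBSEQ-EX, and suggests that it does not.

*Remark.* When the object being read is itself the target, there is earlier work on the effect of the hypothesis space [11, 12], of the permitted errors [4, 5], and of oracles [1, 7, 14]. The idea of measuring the gap between two criteria by an oracle is also known; see, for example, [16].

## §3. Summary of main results

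Our results concern *adequate* systems (Definition 4.2). These include every effective abstract family of languages, polynomial-time machines, and each level of the arithmetical hierarchy. Enumeration reducibility is written $\le_e$.

1. For adequate $H,G$ and $a,b\in\mathbb N\cup\{*\}$,
$$[p,q]\text{SUBSEQ-BC}^a(H)\subseteq[r,s]\text{SUBSEQ-BC}^b(G)$$
if and only if $\delta_a(H)\le_e\delta_b(G)$ and $\lfloor q/p\rfloor\le\lfloor s/r\rfloor$ (Theorem 5.9).

2. The familiar devices are worth exact Turing jumps (Corollary 5.4). We have $\text{SUBSEQ-BC}^a(H)=\text{SUBSEQ-EX}[Z]$ for the following $Z$.

   | Devices | $a\in\mathbb N$ | $a=*$ |
   |---|---|---|
   | DFAs, context-free grammars | $\emptyset$ | $\emptyset$ |
   | context-sensitive grammars, polynomial-time machines | $\emptyset$ | $\emptyset'$ |
   | c.e. indices | $\emptyset'$ | $\emptyset'$ |
   | co-c.e. indices | $\emptyset$ | $\emptyset''$ |
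   | $\Sigma^0_n$ indices, $n\ge1$ | $\emptyset^{(n)}$ | $\emptyset^{(n)}$ |
   | $\Pi^0_n$ indices, $n\ge1$ | $\emptyset^{(n-1)}$ | $\emptyset^{(n+1)}$ |

   Thus co-c.e. indices are weaker than c.e. indices without anomalies, and stronger when finitely many are allowed.

3. A bounded number of anomalies never helps. If membership is decidable, then finitely many anomalies help exactly when emptiness is undecidable (Corollary 5.10). For function learning, in contrast, the $\mathrm{BC}^a$ hierarchy is strict [4].

4. Under EX convergence, no device system can replace any noncomputable oracle, even with teams and anomalies (Theorem 5.7).

5. We determine which pairs of degrees occur (Theorem 5.11). In particular, the criteria $\text{SUBSEQ-BC}^0(H)$ for adequate $H$, ordered by inclusion, are isomorphic to the enumeration degrees.

6. Suppose that $H$ and $G$ are adequate and uniformly c.e., and that only decidable $A$ are considered. Then the inclusion for single learners holds if and only if $\delta_a(H)\le_T\delta_b(G)$ or $\delta_b(G)$ is high (Corollary 6.2). This is analogous to a theorem of [14] on function learning.

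## §4. Definitions and first results

### 4.1. Subsequences and reducibilities

A language $C$ is *closed* if $\mathrm{SUBSEQ}(C)=C$. A string $x\in C$ is *$C$-special* if only finitely many $y\succeq x$ lie in $C$. A closed language has only finitely many special strings [6, Proposition 6.6].

**Notation 4.1.**

1. $C_0,C_1,\dots$ lists the closed languages without repetition, so that the minimal DFA for $C_k$ is computable from $k$ (see [6, Proposition 4.15]).
2. $A_n=A\cap\Sigma^{\le n}$.
3. For a bit string $\sigma$, we write $\sigma\sqsubset A$ if the characteristic sequence of $A$ begins with $\sigma$.
4. $\langle\cdot,\cdot\rangle$ is a computable bijective pairing with $\langle k,m\rangle\ge k$. We identify finite objects with their codes.
5. $Z^\pm=Z\oplus\overline Z$.

Whether $x$ is $C_k$-special is decidable, since this is a finiteness question about a regular language.

Recall that $X\le_eY$ means that there is a c.e. set $\Gamma$ of *axioms* $(u,D)$, with $D$ finite, such that
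$$X=\{u:(\exists D\subseteq Y)[(u,D)\in\Gamma]\}.$$
Equivalently, one algorithm turns every enumeration of $Y$ into an enumeration of $X$. We use three standard facts.

- **(E1)** $X$ is c.e. in $Z$ iff $X\le_eZ^\pm$.
- **(E2)** (Selman [18]) $X\le_eY$ iff $X$ is c.e. in every set in which $Y$ is c.e.
- **(E3)** For $n\ge1$, a $\Sigma^0_n$-complete set is $\equiv_e(\emptyset^{(n-1)})^\pm$, and a $\Pi^0_n$-complete set is $\equiv_e(\emptyset^{(n)})^\pm$.

Fact (E3) follows from (E1) and Post's theorem: $(\emptyset^{(n-1)})^\pm$ is $\Sigma^0_n$, and $(\emptyset^{(n)})^\pm$ is a projection of a $\Pi^0_n$ set.

### 4.2. Adequate systems

**Definition 4.2.** A device system $H$ is *adequate* if the following can be done effectively.

1. Given a DFA $F$ and indices $d,e$, find indices for $L(F)$, for $H_d\cup H_e$, and for $H_e\cap L(F)$.
2. Given $e_1,x_1,\dots,e_r,x_r$, find an index for a language that is $\Sigma^+$ if $x_i\in H_{e_i}$ for all $i$, and is empty otherwise.
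3. Given $e_1,\dots,e_r$, find an index for a language that is cofinite if all the $H_{e_i}$ are nonempty, and is empty otherwise.

**Proposition 4.3.** *If $H$ satisfies item 1 and is effectively closed under concatenation, inverse homomorphisms, and nonerasing homomorphisms, then $H$ is adequate. All the systems in the table of Section 3 are adequate.*

*Proof.* Let $h_x$ be the homomorphism sending every letter to $x$. The language $t_x(L)=h_x^{-1}(L)\cap\Sigma$ equals $\Sigma$ if $x\in L$ and is empty otherwise. For item 2, take
$$t_{0^r}\bigl(t_{x_1}(H_{e_1})\cdots t_{x_r}(H_{e_r})\bigr)\,\Sigma^*.$$
For item 3, take $h_0^{-1}(h_0(H_{e_1}\cdots H_{e_r}\Sigma^*))$.

The closure properties are classical for DFAs and for context-free and context-sensitive grammars, where we allow the empty word [10]. They hold for $\Sigma^0_n$ and $\Pi^0_n$ indices by closure under bounded quantifiers.

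For clocked polynomial-time machines, item 1 is clear, and item 2 holds because membership is decidable. For item 3, accept $y$ if a fixed search finds a member of each $H_{e_i}$ within $|y|$ steps. ⊣

### 4.3. Refuters

We compare devices through a device-free form of Gold's identification by enumeration [8].

**Definition 4.4.** A *guess* is a number $g=\langle k,m\rangle$; it *names* $C_k$. A *refuter* is a set $Q$ of pairs $(g,\sigma)$. It *refutes* $g$ on $A$ if $(g,\sigma)\in Q$ for some $\sigma\sqsubset A$. Otherwise $g$ *survives* on $A$. We say that $Q$ *handles* $A$ if some guess survives on $A$ and every survivor names SUBSEQ($A$).

A class is in $\mathrm{REF}(X)$ if some refuter $Q\le_eX$ handles all its members. It is in $[p,q]\mathrm{REF}(X)$ if there are $q$ refuters $\le_eX$ such that each member is handled by at least $p$ of them.

**Proposition 4.5.** $[p,q]\text{SUBSEQ-EX}[Z]=[p,q]\mathrm{REF}(Z^\pm)$.

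*Proof.* Given a learner with oracle $Z$, refute $\langle k,m\rangle$ when some conjecture $e_n$ with $n\ge m$ differs from the DFA for $C_k$. This refuter is $Z$-c.e., and it handles every language on which the learner succeeds.

Conversely, let $Q$ be a $Z$-c.e. refuter. At time $n$, take the least guess not refuted on $A$ by the pairs enumerated into $Q$ within $n$ steps, and output the DFA for the language it names. If $Q$ handles $A$, then these guesses converge to the least survivor.

Apply these translations to each team member and use (E1). ⊣

The next fact is [6, Theorem 5.8], relativized.

**Proposition 4.6.** *The class of all $Z$-c.e. languages is in* SUBSEQ-EX$[Z']$.

*Proof.* Refute $\langle k,m\rangle$ if $A\ne W^Z_m$ or $C_k\ne\mathrm{SUBSEQ}(W^Z_m)$. Either inequality has a witness that $Z'$ can verify. ⊣

## §5. Main results

### 5.1. Devices and refuters

**Theorem 5.1.** *If $H$ is adequate and $a\in\mathbb N\cup\{*\}$, then*
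$$[p,q]\text{SUBSEQ-BC}^a(H)=[p,q]\mathrm{REF}(\delta_a(H)).$$

The theorem follows by applying the next two lemmas to each team member. In both, $S$ denotes SUBSEQ($A$).

**Lemma 5.2.** *Let $H$ be adequate and let $M$ be a learner.*

1. *Some refuter $\le_e\mathrm{OUT}(H)$ handles every $A$ on which $M$ outputs $e_0,e_1,\dots$ with $H_{e_n}=^nS$ for almost all $n$.*
2. *Some refuter $\le_e\mathrm{EMPTY}(H)$ handles every $A$ for which $M$ $\mathrm{BC}^*(H)$-learns $S$.*

*Proof.* Run $M$ on $A$. Refute $\langle k,m\rangle$ on finding any of the following:

- (a) a string in $A-C_k$;
- (b) a $C_k$-special string outside $\mathrm{SUBSEQ}(A_m)$;
- (c1) for part 1, a number $n\ge m$ and $n+1$ distinct strings in $C_k-H_{e_n}$;
- (c2) for part 2, a number $n\ge m$, a nonspecial $x\in C_k$, and a length $\ell$ such that
$$H_{e_n}\cap\{y:x\preceq y\wedge|y|\ge\ell\}=\emptyset.$$

Each event depends on a finite part of $A$. Events (a) and (b) need no further information. Event (c1) is certified by finitely many members of OUT($H$). By Definition 4.2(1), event (c2) is certified by one member of EMPTY($H$). So the refuters are reducible as claimed.

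Let $A$ be as in the statement. Choose $k$ with $C_k=S$. Choose $m$ so large that $\mathrm{SUBSEQ}(A_m)$ contains the finitely many $S$-special strings and the assumption on $H_{e_n}$ holds for all $n\ge m$. Then (a) and (b) do not occur. In part 1, neither does (c1). In part 2, each nonspecial $x\in S$ has infinitely many supersequences in $S$, and hence in $H_{e_n}$, so (c2) does not occur. Thus $\langle k,m\rangle$ survives.

Now let $\langle k,m\rangle$ be any survivor. By (a), $S\subseteq C_k$. By (b), every $C_k$-special string lies in $S$. Let $x\in C_k$ be nonspecial, and fix $n\ge m$ with $H_{e_n}=^*S$. Since (c1), respectively (c2), does not occur, $x$ has infinitely many supersequences in $H_{e_n}$. One of them lies in $S$, so $x\in S$. Hence $C_k=S$. ⊣

For the converse, the learner cannot tell which guesses have been refuted, so it leaves that question to its conjecture. A device can take a union over the unrefuted guesses, but in general it cannot select the least one. We therefore attach smaller languages to later guesses, so that taking the union has the effect of selecting the least. The use of smallest consistent candidates comes from the proof of [6, Theorem 5.48].

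**Lemma 5.3.** *Let $H$ be adequate, let $a\in\{0,*\}$, and let $Q\le_e\delta_a(H)$ be a refuter. Some learner $\mathrm{BC}^a(H)$-learns $S$ for every $A$ that $Q$ handles.*

*Proof.* Let $X=\delta_a(H)$. Let $\Gamma$ witness $Q\le_eX$, and let $\Gamma_n$ be its finite part enumerated in $n$ steps. Call $g$ *open at time $n$* if $D\not\subseteq X$ for every axiom $((g,\sigma),D)\in\Gamma_n$ with $\sigma\sqsubset A$.

After reading finitely much of $A$, we can write "$g$ is open at time $n$" as a finite disjunction of finite conjunctions of statements $u\notin X$. These statements have the form $x\in H_e$ if $a=0$, and the form $H_e\ne\emptyset$ if $a=*$. Apply Definition 4.2(2), respectively (3), to each conjunction, and take the union. (Use $\Sigma^+$ for an empty conjunction and $\emptyset$ for an empty disjunction.) This gives an index for a language $T_{g,n}$ such that:

- if $g$ is not open at time $n$, then $T_{g,n}=\emptyset$;
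- if $g$ is open at time $n$, then $T_{g,n}$ is $\Sigma^+$ when $a=0$, and is cofinite when $a=*$.

We can also compute a DFA for
$$E_{g,n}=\bigcap\{C_k:k\le g\wedge A_n\subseteq C_k\},$$
where the empty intersection is $\Sigma^*$. Note that $E_{0,n}\supseteq E_{1,n}\supseteq\cdots$. The learner's $n$th conjecture is an index for
$$L_n=\mathrm{SUBSEQ}(A_n)\cup\bigcup_{g\le n}(T_{g,n}\cap E_{g,n}).$$

Suppose that $Q$ handles $A$, and let $g_0=\langle k_0,m_0\rangle$ be the least survivor. Then $C_{k_0}=S$ and $k_0\le g_0$. The guess $g_0$ is open at all times. For all sufficiently large $n\ge g_0$, two further things hold.

1. No $g<g_0$ is open at time $n$, because an axiom refuting it has appeared in $\Gamma_n$.
2. For all $k\le g_0$, we have $A_n\subseteq C_k$ iff $S\subseteq C_k$. Hence $E_{g_0,n}=S$.

For such $n$, the terms of the union with $g<g_0$ are empty, and those with $g\ge g_0$ are contained in $S$. Therefore
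$$\mathrm{SUBSEQ}(A_n)\cup(T_{g_0,n}\cap S)\subseteq L_n\subseteq S.$$
If $a=*$, this gives $L_n=^*S$. If $a=0$, only $\varepsilon$ can be missing. But if $\varepsilon\in S$, then $\varepsilon\in\mathrm{SUBSEQ}(A_n)$ for large $n$. ⊣

### 5.2. Familiar devices

**Corollary 5.4.** *The table of Section 3 is correct.*

*Proof.* By Theorem 5.1, Proposition 4.5, and (E3), it suffices to recall the complexity of the two problems.

- For DFAs and context-free grammars, both are decidable.
- For context-sensitive grammars and polynomial-time machines, OUT is decidable and EMPTY is $\Pi^0_1$-complete.
- For $\Sigma^0_n$ indices, both are $\Pi^0_n$-complete.
- For $\Pi^0_n$ indices, OUT is $\Sigma^0_n$-complete and EMPTY is $\Pi^0_{n+1}$-complete. ⊣

By Proposition 4.6, a single learner with no oracle therefore $\mathrm{BC}^0$-learns c.e. indices for SUBSEQ($A$) for every c.e. language $A$. Another $\mathrm{BC}^*$-learns co-c.e. indices for SUBSEQ($A$) for every $\Sigma^0_2$ language $A$. Since even the class of polynomial-time languages is outside SUBSEQ-EX [6, Theorem 5.3], the question from [6] has a negative answer.

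*Remark.* Theorem 5.1 needs some closure assumption. Let $H_e$ be the complement of the $e$th context-free language. Then EMPTY($H$) is $\Pi^0_1$-complete. However, the proof of Lemma 5.2(2) also works with (c2) replaced by "$C_k-H_{e_n}$ is infinite for some $n\ge m$." Finiteness of context-free languages is decidable, so this refuter is c.e. Hence $\text{SUBSEQ-BC}^*(H)=\text{SUBSEQ-EX}$.

### 5.3. Separations

Let $R_j=(0^*1^*)^j$ for $j\ge1$. These languages are closed and increasing, and no two of them differ finitely. The next lemma is a locking argument in the style of Blum and Blum [3].

**Lemma 5.5.** *Let $G$ be any device system, and let $M_1,\dots,M_n$ be learners with oracle $Z$. There is a $Z$-decidable $A$ such that $\mathrm{SUBSEQ}(A)=^*R_j$ for some $1\le j\le n+1$ and no $M_i$ $\mathrm{EX}^*(G)$-learns* SUBSEQ($A$).

*Proof.* Suppose not. Let $M_i(\sigma)$ be the last conjecture that $M_i$ makes within $|\sigma|$ steps without reading past $\sigma$, or a blank if there is none. Call $\tau$ a *$j$-extension* of $\sigma$ if $\tau$ extends $\sigma$ and every new 1 in $\tau$ is at the position of a string in $R_j$. Say that $M_i$ is *$j$-locked* at $\sigma$ if $M_i(\tau)=M_i(\sigma)$ for all $j$-extensions $\tau$ of $\sigma$.

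Let $\sigma_{n+2}$ be empty. For $j=n+1,\dots,1$, choose a $j$-extension $\sigma_j$ of $\sigma_{j+1}$ at which as many learners as possible are $j$-locked. Being $j$-locked persists under $j$-extension. So the other learners are not $j$-locked at any $j$-extension of $\sigma_j$.

Fix $j$, and build a language $A$ from $\sigma_j$ by successive $j$-extensions. In each round, take each of those other learners in turn and search for an extension that changes its conjecture. Then put in a new string of the form $(0^t1^t)^j$. Every search succeeds, so $A$ is $Z$-decidable. Also $R_j\subseteq\mathrm{SUBSEQ}(A)$ and $A-R_j$ is finite, so $\mathrm{SUBSEQ}(A)=^*R_j$.

By assumption some $M_i$ succeeds on $A$. It converges, so it is $j$-locked at $\sigma_j$, and $e=M_i(\sigma_j)$ satisfies $G_e=^*R_j$. Since $\sigma_1$ is a $j$-extension of $\sigma_j$, we have $e=M_i(\sigma_1)$.

Thus the $n$ values $M_i(\sigma_1)$ include an index for a finite variant of each of $R_1,\dots,R_{n+1}$. This is impossible. ⊣

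The next lemma is a form of the Posner–Robinson theorem [17]. We repeat the familiar finite-extension proof, usually credited to Jockusch and Shore, because we need the fact that it uses only positive information about $X$.

**Lemma 5.6.** *If $X$ is not c.e. in $Z$, then there is a set $B\ge_TZ$ with $(B')^\pm\le_eX\oplus B^\pm$.*

*Proof.* We define bit strings $\rho_0,\rho_1,\dots$, starting with the empty string. Given $\rho_e$, let
$$V_e=\{u:\Phi_e^{Z\oplus\rho}(e)\text{ halts for some }\rho\text{ extending }\rho_e0^u1\}.$$
This set is $Z$-c.e., so we can choose $u\in V_e\triangle X$. If $u\in V_e$, let $\rho_{e+1}$ be the first witness $\rho$ found by a fixed $Z$-computable search. Otherwise let $\rho_{e+1}=\rho_e0^u1$. Put $B=Z\oplus\bigcup_e\rho_e$. Then $e\in B'$ iff the number $u$ chosen at step $e$ lies in $V_e$.

Suppose we have $B$ and any enumeration of $X$, and have recovered $\rho_e$. Read $u$ from $B$, and wait until $u$ appears in $V_e$ or in $X$. Exactly one of these happens. The outcome tells us whether $e\in B'$, and lets us find $\rho_{e+1}$. ⊣

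**Theorem 5.7.** *Suppose that $X\not\le_eY$. There are a set $B$ in which $Y$ is c.e. and a class $\mathcal A\in\mathrm{REF}(X)$ with the following property. For every device system $G$ and every finite team of learners with oracle $B$, there is an $A\in\mathcal A$ such that no member of the team $\mathrm{EX}^*(G)$-learns* SUBSEQ($A$).

*Proof.* By (E2), choose $Z$ in which $Y$ is c.e. and $X$ is not. Take $B$ from Lemma 5.6. For a language $L$, put
$$A_L=0L\cup\{1^i:i\in B\},$$
and let $\mathcal A=\{A_L:L\text{ is }B\text{-decidable}\}$.

All members of $\mathcal A$ are $B$-decidable. By Propositions 4.5 and 4.6, they are handled by a refuter
$$Q_0\le_e(B')^\pm\le_eX\oplus B^\pm.$$
Each axiom of this reduction enumerates a pair $(g,\sigma)$, given finitely many members of $X$ and finitely many bits of $B$. Put $(g,\tau)$ into $Q$ if there is an axiom for some $(g,\sigma)$ such that:

- $\tau$ extends $\sigma$;
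- the required members of $X$ are in $X$;
- each required bit $B(i)$ appears in $\tau$ at the position of $1^i$.

Then $Q\le_eX$. On members of $\mathcal A$, the refuters $Q$ and $Q_0$ refute the same guesses. So $\mathcal A\in\mathrm{REF}(X)$.

For all $x$, we have $0x\in\mathrm{SUBSEQ}(A_L)$ iff $x\in\mathrm{SUBSEQ}(L)$. A learner with oracle $B$ can produce $A_L$ while reading $L$. So a team succeeding on all of $\mathcal A$ would give a team succeeding on all $B$-decidable $L$, with the system $G'_e=\{x:0x\in G_e\}$. This contradicts Lemma 5.5. ⊣

Taking $Y=\emptyset$ and $X=Z^\pm$ for a noncomputable $Z$ gives item 4 of Section 3.

### 5.4. Devices, anomalies, and teams

The next lemma extends [6, Lemma 5.31]. It needs a different proof, since refuters may use only positive information about $X$.

**Lemma 5.8.** $[p,q]\mathrm{REF}(X)=[1,\lfloor q/p\rfloor]\mathrm{REF}(X)$.

*Proof.* For $\supseteq$, take $p$ copies of each refuter and pad the team to size $q$.

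For $\subseteq$, let $Q_1,\dots,Q_q\le_eX$. We may assume that each refutes $\langle k,m\rangle$ whenever $A\not\subseteq C_k$. For $1\le j\le\lfloor q/p\rfloor$, define $Q'_j\le_eX$ as follows. Read $m$ as a code for a set $J\subseteq\{1,\dots,q\}$ of size $jp$, together with guesses $\langle k_i,m_i\rangle$ for $i\in J$. Refute $\langle k,m\rangle$ if $m$ is not such a code, if $C_k\ne\bigcap_{i\in J}C_{k_i}$, or if some $Q_i$ with $i\in J$ refutes $\langle k_i,m_i\rangle$.

Suppose that at least $p$ of the $Q_i$ handle $A$, and that exactly $c$ of the $Q_i$ have a survivor on $A$. Let $j=\lfloor c/p\rfloor$. Then $Q'_j$ has a survivor. For any of its survivors, $J$ omits fewer than $p$ of those $c$ refuters, so it contains one that handles $A$. Thus one $C_{k_i}$ equals SUBSEQ($A$), and all of them contain it. Hence $Q'_j$ handles $A$. ⊣

**Theorem 5.9.** *We have $[p,q]\mathrm{REF}(X)\subseteq[r,s]\mathrm{REF}(Y)$ iff $X\le_eY$ and $\lfloor q/p\rfloor\le\lfloor s/r\rfloor$. Consequently, for adequate $H,G$ and $a,b\in\mathbb N\cup\{*\}$,*
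$$[p,q]\text{SUBSEQ-BC}^a(H)\subseteq[r,s]\text{SUBSEQ-BC}^b(G)$$
*iff $\delta_a(H)\le_e\delta_b(G)$ and $\lfloor q/p\rfloor\le\lfloor s/r\rfloor$.*

*Proof.* The conditions are sufficient by Lemma 5.8.

If $X\not\le_eY$, take $B$ and $\mathcal A$ from Theorem 5.7. Then $\mathcal A\in\mathrm{REF}(X)$. By Proposition 4.5, $[r,s]\mathrm{REF}(Y)\subseteq[1,s]\text{SUBSEQ-EX}[B]$, which does not contain $\mathcal A$.

If $n=\lfloor s/r\rfloor<\lfloor q/p\rfloor$, let $\mathcal K$ be the class of all $A$ with $\mathrm{SUBSEQ}(A)=^*R_j$ for some $1\le j\le n+1$. A team of $n+1$ constant learners succeeds on $\mathcal K$ with DFAs and finitely many anomalies. By Theorem 5.1 and Lemma 5.8,
$$\mathcal K\in[1,n+1]\mathrm{REF}(\emptyset)\subseteq[p,q]\mathrm{REF}(X).$$
But $[r,s]\mathrm{REF}(Y)\subseteq[1,n]\text{SUBSEQ-EX}[Y]$, which does not contain $\mathcal K$ by Lemma 5.5.

The second assertion now follows from Theorem 5.1. ⊣

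**Corollary 5.10.** *Let $H$ be adequate.*

1. *$\text{SUBSEQ-BC}^a(H)\subseteq\text{SUBSEQ-EX}[Z]$ iff $\delta_a(H)$ is c.e. in $Z$. The reverse inclusion holds iff $Z^\pm\le_e\delta_a(H)$.*
2. *$\text{SUBSEQ-BC}^a(H)=\text{SUBSEQ-BC}^0(H)$ for all $a\in\mathbb N$. The same holds for $a=*$ iff $\mathrm{EMPTY}(H)\le_e\mathrm{OUT}(H)$. If membership is decidable, this is equivalent to emptiness being decidable.*
3. *$\text{SUBSEQ-EX}^*(H)\subseteq\text{SUBSEQ-BC}^0(H)$, with equality iff $\mathrm{OUT}(H)$ is c.e.*

*Proof.* Items 1 and 2 follow from Proposition 4.5 and Theorems 5.1 and 5.9. For the last sentence of item 2, note that EMPTY($H$) is then co-c.e.

An $\mathrm{EX}^*(H)$-learner satisfies the hypothesis of Lemma 5.2(1), so Lemma 5.3 gives the inclusion in item 3. If OUT($H$) is c.e., then both sides equal SUBSEQ-EX. Otherwise, apply Theorem 5.7 with $X=\mathrm{OUT}(H)$ and $Y=\emptyset$. ⊣

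### 5.5. Which degrees occur

For $P\subseteq\mathbb N$, let $P^\forall=\{n:(\forall s)[\langle n,s\rangle\in P]\}$.

**Theorem 5.11.** *Up to $\equiv_e$, the pairs $(\mathrm{OUT}(H),\mathrm{EMPTY}(H))$ with $H$ adequate are exactly the pairs $(P,P\oplus P^\forall)$ with $P\subseteq\mathbb N$. Each is realized by a system of regular languages, which is uniformly c.e. if $P$ is co-c.e.*

*Proof.* Given $H$, let $P=\mathrm{OUT}(H)$. Then $P^\forall=\mathrm{EMPTY}(H)$. Also $P\le_eP^\forall$, because $x\notin H_e$ iff $H_e\cap\{x\}=\emptyset$.

Conversely, given $P$, define *atoms*
$$U_u=\begin{cases}\Sigma^*&\text{if }u\notin P,\\ \emptyset&\text{if }u\in P,\end{cases}
\qquad T_n=\{y:(\exists s\le|y|)[\langle n,s\rangle\notin P]\}.$$
Let $H$ list all formal expressions built from DFAs and atoms by $\cup$ and $\cap$. Every atom is empty or cofinite, so every $H_e$ is regular. Definition 4.2(1) is immediate.

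A conjunction of statements $x\in H_e$ is effectively equivalent to a monotone Boolean combination of statements $u\notin P$. Hence $\mathrm{OUT}(H)\le_eP$, and $H$ is uniformly c.e. if $P$ is co-c.e. To obtain Definition 4.2(2), replace each statement $u\notin P$ by $U_u$, replace the connectives by $\cup$ and $\cap$, and intersect with $\Sigma^+$.

Next, write $H_e$ as a union of terms, each the intersection of one $L(F)$ with some atoms. If $L(F)$ is infinite, the term is nonempty iff all its atoms are. If $L(F)$ is finite, nonemptiness is a finite disjunction of membership statements. Since $u\notin P$ iff $U_u\ne\emptyset$, a conjunction of statements $H_e\ne\emptyset$ is effectively a monotone combination of statements that certain atoms are nonempty. Hence $\mathrm{EMPTY}(H)\le_eP\oplus P^\forall$. Replacing each such statement by its atom gives Definition 4.2(3).

The reverse reductions hold because $u\in P$ iff $\varepsilon\notin U_u$ iff $U_u=\emptyset$, and $n\in P^\forall$ iff $T_n=\emptyset$. ⊣

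Taking $P=X\times\mathbb N$ makes both problems $\equiv_eX$. With Theorem 5.9, this gives the isomorphism in item 5 of Section 3.

### 5.6. Enumerations as oracles

One might expect $\mathrm{REF}(X)$ to be the same as DFA learning with an enumeration of $X$. We determine when this is so.

Let $\mathrm{ENUM}(X)$ consist of the classes that one oracle learner SUBSEQ-EX-learns with every enumeration of $X$ as its oracle. Enumerations may contain a pause symbol $\#$. The proof of Proposition 4.5 shows that $\mathrm{REF}(X)\subseteq\mathrm{ENUM}(X)$. An enumeration degree is *cototal* if it contains a set $X$ with $X\le_e\overline X$; see [2, 13].

**Theorem 5.12.** *$\mathrm{REF}(X)=\mathrm{ENUM}(X)$ iff $X$ has cototal degree.*

*Proof.* Both criteria depend only on the degree of $X$.

Suppose that $\Gamma$ witnesses $X\le_e\overline X$ and that $M$ witnesses $\mathcal A\in\mathrm{ENUM}(X)$. Read $m$ as a code for a finite sequence $\tau$, a number $n$, and an axiom $(u,D_u)\in\Gamma$ for each number $u$ in $\tau$. Axioms are specified by their positions in a fixed enumeration of $\Gamma$. Refute $\langle k,m\rangle$ if

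- $m$ is not such a code, or some $D_u$ meets $X$; or
- for some finite sequence $\tau'$ over $X\cup\{\#\}$, the learner $M$ with partial oracle $\tau\tau'$ makes a conjecture after its $n$th that is not the DFA for $C_k$.

This refuter is $\le_eX$. Let $A\in\mathcal A$. For any survivor, $\tau$ extends to an enumeration of $X$, so the survivor names SUBSEQ($A$). If there were no survivor, then every finite sequence over $X\cup\{\#\}$ could be extended to force an arbitrarily late wrong conjecture. Alternating such extensions with the members of $X$ would give an enumeration on which $M$ fails. Hence $\mathcal A\in\mathrm{REF}(X)$.

For the converse, let $K$ be the effective join of the images of $X$ under all enumeration operators. Then $K\equiv_eX$, and every set $\le_eX$ is many-one reducible to $K$. For nonempty $A\subseteq0^*$, let $u(A)$ be the least length of a member. Let $\mathcal A$ consist of those $A$ for which
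$$A\text{ is infinite}\iff u(A)\in K.$$
This class is in $\mathrm{ENUM}(X)$: conjecture $\mathrm{SUBSEQ}(A_n)$ until $u(A)$ appears in $K$, and $0^*$ afterwards.

Suppose that $Q\le_eX$ handles every member of $\mathcal A$. Let $P\le_eX$ be the set of pairs $(\sigma,g)$ such that $Q$ refutes $g$ on some $A\subseteq0^*$ with $\sigma\sqsubset A$. Call $(\sigma,g)$ a *$u$-pair* if $g$ names $0^*$ and the 1s of $\sigma$ mark a subset of $0^*$ whose shortest member is $0^u$. We claim that $u\in K$ iff some $u$-pair lies outside $P$.

If a $u$-pair $(\sigma,g)$ lies outside $P$, then $g$ survives on the finite language marked by $\sigma$. That language is therefore not in $\mathcal A$, so $u\in K$. If all $u$-pairs lie in $P$, then by finite extensions we can build an infinite $A\subseteq0^*$ with $u(A)=u$ on which every guess naming $0^*$ is refuted. Then $A\notin\mathcal A$, so $u\notin K$.

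Thus $K\le_e\overline P\le_m\overline K$, and the degree of $X$ is cototal. ⊣

## §6. Decidable languages

The separating classes of Theorem 5.7 may contain undecidable languages. How much of the classification remains if $A$ must be decidable? We answer this for single learners and uniformly c.e. systems.

A set $Y$ is *high* if $\emptyset''\le_TY'$. By Martin's theorem [15], this holds iff $Y$ computes a function that dominates every computable function. The next theorem is the analogue of results of Adleman and Blum [1] and of Kummer and Stephan [14] on function learning.

**Theorem 6.1.** *Let $X$ and $Y$ be c.e. Every class of decidable languages in* SUBSEQ-EX$[X]$ *is in* SUBSEQ-EX$[Y]$ *iff $X\le_TY$ or $Y$ is high. The class of all decidable languages is in* SUBSEQ-EX$[Y]$ *iff $Y$ is high.*

*Proof.* The case $X\le_TY$ is clear. Suppose that $Y$ is high. The statement "machine $e$ decides a language whose subsequence closure is $C_k$" is $\Pi^0_2$, so it has a $Y$-computable approximation. Refute $\langle k,\langle e,s\rangle\rangle$ if the approximation says "false" at some stage after $s$, or if machine $e$ gives a wrong answer about $A$. This $Y$-c.e. refuter handles every decidable $A$.

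Now suppose that $X\not\le_TY$ and that $Y$ is not high. Identify $0^n$ with $n$. Let $\mu(n)=n+1+s$ if $n$ enters $X$ at stage $s$, and let $\mu(n)=n+1$ if $n\notin X$. Let $\mathcal D$ consist of the finite subsets of $0^*$, together with the infinite decidable $A\subseteq0^*$ that meet $(n,\mu(n)]$ for every $n\in A$.

An $X$-oracle learner succeeds on $\mathcal D$ as follows. At time $t$, it conjectures $0^*$ if $A_t\ne\emptyset$ and $t<\mu(\max A_t)$. Otherwise it conjectures $\mathrm{SUBSEQ}(A_t)$.

Assume that a learner $M$ with oracle $Y$ succeeds on $\mathcal D$. For each finite set with maximum $n$, run $M$ until some conjecture after its $n$th names a finite language. Let $f(n)$ exceed the length of every string examined in these runs. Then $f\le_TY$. Call $n\in X$ *slow* if $\mu(n)>f(n)$. There are infinitely many slow numbers, since otherwise $X\le_TY$. They form a $Y$-c.e. set. So there is a total function $h=\Phi^Y$ such that $h(p)$ is slow and $h(p)\ge p$ for all $p$.

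Let $X_t,Y_t$ be the usual stage-$t$ approximations. Define $h_s(p)$ by running $\Phi^{Y_t}(p)$ for $t$ steps, for $t=s,s+1,\dots$, until the result is a member of $X_t$ that is at least $p$. This is a total computable function of $s$ and $p$. Because $Y$ is c.e., there is a function $w\le_TY$ such that $h_s(p)=h(p)$ for all $s\ge w(p)$. Hence $Y$ computes canonical indices of the finite sets
$$P_0=\{0\},\qquad P_{i+1}=\{\mu(h_s(p)):p\in P_i,\ s\in\mathbb N\}.$$
Since $Y$ is not high, some computable function $v$ satisfies $v(i)\ge\max_{p\in P_i}w(p)$ for infinitely many $i$. Put
$$p_0=0,\qquad n_i=h_{v(i)}(p_i),\qquad p_{i+1}=\mu(n_i).$$
These sequences are computable, because each $n_i$ is in $X$. By induction $p_i\in P_i$, so infinitely many $n_i$ are slow. Also $n_i<\mu(n_i)\le n_{i+1}$.

Let $A$ be $\mathbb N$ with the open intervals $(n_i,\mu(n_i))$ removed. It is infinite and decidable. The next member of $A$ after $n_i$ is $\mu(n_i)$, and the next member after any other $n\in A$ is $n+1$. So $A\in\mathcal D$. Whenever $n_i$ is slow, $A$ agrees with $A_{n_i}$ below $f(n_i)$. Thus $M$ conjectures finite languages infinitely often on $A$, a contradiction.

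Finally, suppose that the class of all decidable languages is in SUBSEQ-EX$[Y]$. The first assertion with $X=\emptyset'$ shows that $Y$ is high. ⊣

**Corollary 6.2.** *Let $H$ and $G$ be adequate and uniformly c.e. On classes of decidable languages, $\text{SUBSEQ-BC}^a(H)\subseteq\text{SUBSEQ-BC}^b(G)$ iff $\delta_a(H)\le_T\delta_b(G)$ or $\delta_b(G)$ is high. The class of all decidable languages is in $\text{SUBSEQ-BC}^b(G)$ iff $\delta_b(G)$ is high.*

*Proof.* The set $\delta_a(H)$ is co-c.e., so $\delta_a(H)\equiv_e\delta_a(H)^\pm$. Hence $\text{SUBSEQ-BC}^a(H)=\text{SUBSEQ-EX}[\delta_a(H)]$, and likewise for $G$. Apply Theorem 6.1 to the complements. ⊣

Harrington showed that one learner $\mathrm{BC}^*$-identifies all computable functions (see [4]). Among the systems of Corollary 6.2, the analogue for SUBSEQ($A$) holds for exactly those whose emptiness problem is high.

## §7. Open questions

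For EX convergence and adequate $H$, Corollary 5.10 places $\text{SUBSEQ-EX}^a(H)$ between SUBSEQ-EX and $\text{SUBSEQ-BC}^0(H)$, and says when the upper bound is attained. Is there a degree-theoretic invariant that classifies these criteria too?

Our proof of Lemma 5.3 combines many tests in one device. What replaces enumeration reducibility for systems that are closed under rational transductions but not under union or concatenation?

Lemma 5.2 has a direct counterpart for texts, but Theorem 5.7 reads both positive and negative information from $A$. Do the same two problems govern learning from the one-sided data of [6, Section 5.2.3]?
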